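\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\T{^{\mathrm T}}
\newcommand\e{\mathrm{e}}
\newcommand\SE{\mathrm{SE}}
\newcommand\oas{o_{\mathrm{a.s.}}}

\title{A short proof of the convergence speed of Sum-Weight-like algorithms with i.i.d.\ updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-Weight (push-sum) algorithms compute an average over a network through one-way messages. We consider i.i.d.\ updates drawn from a finite set of row-stochastic matrices with positive diagonals. Iutzeler, Ciblat and Hachem showed that such an algorithm converges if and only if the mean update matrix is primitive, and that its squared error then decays along certain random times at least at an explicit exponential rate $\kappa$. We give a short proof, in which one deterministic inequality yields the convergence, the positivity of $\kappa$, and the extension of the rate to all times. It needs neither the Perron--Frobenius theorem nor any control of the weights between the random times. Two details of the original statement are false, and we correct them. The monotone quantity is the maximal error, not the squared error. For $N$ sensors and finite $\kappa$, the optimal polynomial factor along the random times is $O(t^{2N-4})$, so the stated factor $o(t^N)$ is always valid for $N\le3$ and can fail for every $N\ge4$.
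\end{abstract}

\section{Introduction}\label{sec:intro}

A sensor network without a central unit has to compute through local exchanges, and its most basic task is to agree on the average of the measurements. Pairwise gossip \cite{Boyd} achieves this, but every message needs an answer. The Sum-Weight scheme of Kempe, Dobra and Gehrke \cite{Kempe}, generalized by B\'en\'ezit \emph{et al.} \cite{Benezit}, works with one-way messages. Each sensor holds a sum and a weight, passes on equal fractions of both, and uses their ratio as its estimate.

Iutzeler, Ciblat and Hachem \cite{ICH} studied $N$ sensors whose update matrices are i.i.d., take finitely many values, and have positive diagonals. Their Theorem~1 says that the scheme converges exactly when the mean update matrix is primitive. Their main result, Theorem~2, says that in this case the squared error $\SE(t)$ is non-increasing and
\begin{equation}\label{eq:printed}
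\SE(\tau_n)=\oas\!\left(\tau_n^N\e^{-\kappa\tau_n}\right).
\end{equation}
Here the $\tau_n$ are random times with i.i.d.\ geometric gaps, and $\kappa>0$ is computed from the second moments of a single update.\footnote{Statement numbers refer to arXiv versions. For \cite{ICH} this is the version of September 2012; we make no claim about the wording of the journal version.} Gerencs\'er and Gerencs\'er \cite{GG} later identified the exact rate as a Lyapunov exponent. Gerencs\'er \cite{G} simplified the argument of \cite{ICH} and established the rate $\kappa$ at all times. His proof, the simplest we know of, applies the Perron--Frobenius theorem to an $N^2\times N^2$ matrix and takes from \cite{GG} the fact that the inverse weights grow subexponentially. Both steps are still present in the recent Markovian extension \cite{GK}.

Our aim is a proof with neither step. In \cite{ICH,G}, the inequality $\kappa>0$ comes first and convergence is deduced from it. We go the other way. Convergence follows from a three-line deterministic inequality, and then $\kappa>0$ follows by dominated convergence. The same inequality bounds the weights at the times $\tau_n$ and carries the error bound from these times to all others.

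Theorem~2 of \cite{ICH} cannot be proved exactly as printed, because two of its assertions have counterexamples. First, $\SE(t)$ can increase; it is the maximal error that cannot. Second, \eqref{eq:printed} can fail for every $N\ge4$, since its proof relies on an incorrect bound on the size of certain Jordan blocks. Our short proof gives the same $\kappa$ under the same assumptions, with a polynomial factor determined by the actual block size. It gives \eqref{eq:printed} itself whenever the bound used in \cite{ICH} is true. A separate argument, which the short proof does not need, finds the best exponent that depends on $N$ alone, namely $2N-4$.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:math} contains the whole of the short proof. Section~\ref{sec:sharp} gives the counterexamples and the optimal exponent. Section~\ref{sec:comp} compares the proof with earlier ones and credits its ingredients. Section~\ref{sec:concl} concludes.

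\section{Model and Assumptions}\label{sec:model}

\subsection{The Sum-Weight scheme}

Let $N\ge2$. Vectors are rows, except for the all-ones column $\one$, and $J=\one\one\T/N$. Matrix inequalities are entrywise. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. The notation $X_n=\oas(Y_n)$ means that $X_n/Y_n\to0$ almost surely.

Given $N\times N$ update matrices $K(1),K(2),\dots$, put
\[
P(\ell,t)=K(\ell+1)\cdots K(t),\qquad P(t)=P(0,t),\qquad Q(t)=(I-J)P(t).
\]
The measurements form a deterministic vector $x(0)$ with average $x_{ave}$. The sums, weights and estimates are
\[
s(t)=x(0)P(t),\qquad w(t)=\one\T P(t),\qquad x_j(t)=s_j(t)/w_j(t).
\]

\subsection{Assumptions on the update matrices}

The assumptions are those of \cite{ICH}. We write $K$ for a matrix distributed as $K(1)$.
\begin{itemize}
\item[\bf(A1)] The $K(t)$ are i.i.d., non-negative, and satisfy $K(t)\one=\one$. They take finitely many values $K_1,\dots,K_M$, each with positive probability.
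\item[\bf(A2)] All diagonal entries of $K_1,\dots,K_M$ are positive.
\item[\bf(B)] $\E[K]$ is primitive, that is, $\E[K]^m>0$ for some $m\ge1$.
\end{itemize}

\subsection{Notations for the error and the rate}

The squared error and the maximal error are
\[
\SE(t)=\sum_j|x_j(t)-x_{ave}|^2,\qquad V(t)=\max_j|x_j(t)-x_{ave}|,
\]
so that $V(t)^2\le\SE(t)\le NV(t)^2$. With $u(t)=s(t)-x_{ave}w(t)=x(0)Q(t)$ we have $x_j(t)-x_{ave}=u_j(t)/w_j(t)$. By {\bf(A1)} the updates preserve the sum of a vector, and by {\bf(A2)} they keep the weights positive. Hence
\begin{equation}\label{eq:mass}
\sum_ju_j(t)=0,\qquad\sum_jw_j(t)=N,\qquad0<w_j(t)\le N.
\end{equation}

The rate of \cite{ICH} is $\kappa=-\log\rho$, where $\rho$ is the spectral radius of
\[
R=\big((I-J)\otimes(I-J)\big)\,\E[K\otimes K].
\]
Let $d$ be the size of the largest Jordan block of $R$ with an eigenvalue of modulus $\rho$. We use three textbook facts about matrix powers. If $R^t\to0$, then $\rho<1$. If $\rho=0$, then $R^t=0$ for $t\ge N^2$. If $\rho>0$, then $\|R^t\|=O(t^{d-1}\rho^t)$.

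\section{Mathematical results}\label{sec:math}

\subsection{Preliminary result}

The first lemma serves only to define the times $\tau_n$.

\begin{lemma}\label{lem:pos}
Under {\bf(A1)}, {\bf(A2)} and {\bf(B)}, there is an integer $L\ge1$ such that $p:=\Prob[P(L)>0]$ is positive.
\end{lemma}

\begin{IEEEproof}
Choose $a>0$ with $K_j\ge aI$ for all $j$. Then $\Pi=K_1\cdots K_M$ satisfies $\Pi\ge a^{M-1}K_i$ for every $i$, so $\Pi\ge a^{M-1}\E[K]$. By {\bf(B)}, $\Pi^m>0$ for some $m$, and $P(mM)=\Pi^m$ with positive probability.
\end{IEEEproof}

Fix any such $L$. Let $\delta>0$ be the smallest entry of the finitely many positive values of $P(L)$. Put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the times $t\in\{L,2L,\dots\}$ at which all entries of $P(t-L,t)$ are at least $\delta$. These are the ends of the positive blocks, as in \cite{ICH}.\footnote{The displayed definition in \cite{ICH} is shifted by one block, but Proposition~1 there and its proof concern the ends of the positive blocks.} Distinct blocks are independent, so the gaps $\Delta_n=\tau_n-\tau_{n-1}$ are i.i.d.\ and almost surely finite, with
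\begin{equation}\label{eq:gap}
\Prob[\Delta_n>kL]=(1-p)^k,\qquad k=1,2,\dots
\end{equation}

\subsection{Analysis of $V(t)$}

The rest of the section rests on the following deterministic inequality.

\begin{lemma}\label{lem:key}
Assume {\bf(A1)} and {\bf(A2)}. If $\ell<t$ and all entries of $B=P(\ell,t)$ are at least $\gamma\ge0$, then
\[
\min_jw_j(t)\ge N\gamma\qquad\text{and}\qquad V(t)\le(1-\gamma)V(\ell).
\]
\end{lemma}

\begin{IEEEproof}
Since $u(t)=u(\ell)B$ and $w(t)=w(\ell)B$, Eq.~\eqref{eq:mass} gives
\[
u_j(t)=\sum_iu_i(\ell)(B_{ij}-\gamma),\qquad
w_j(t)-N\gamma=\sum_iw_i(\ell)(B_{ij}-\gamma)\ge0.
\]
Now $|u_i(\ell)|\le V(\ell)w_i(\ell)$ and $w_j(t)\le N$, so
$|u_j(t)|\le V(\ell)\big(w_j(t)-N\gamma\big)\le(1-\gamma)V(\ell)\,w_j(t)$.
\end{IEEEproof}

Apply the lemma with $\gamma=0$ on arbitrary intervals, and with $\gamma=\delta$ on the positive blocks. Under {\bf(A1)}, {\bf(A2)} and {\bf(B)} we get, for $n\ge1$,
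\begin{equation}\label{eq:three}
V\text{ is non-increasing},\qquad V(\tau_n)\le(1-\delta)^nV(0),\qquad\min_jw_j(\tau_n)\ge N\delta.
\end{equation}

\subsection{Final results}

\subsubsection{Result on the convergence}
This part uses no spectral information.

\begin{theo}\label{th:conv}
Assume {\bf(A1)} and {\bf(A2)}. Then {\bf(B)} holds if and only if, for every $x(0)$, all the estimates $x_j(t)$ tend to $x_{ave}$ almost surely.
\end{theo}

\begin{IEEEproof}
If {\bf(B)} holds, then $V(t)\to0$ almost surely by \eqref{eq:three}. Conversely, convergence from each canonical vector means that $P_{ij}(t)/w_j(t)\to1/N$ almost surely for all $i,j$. So for some $t$ the event $P(t)>0$ has positive probability, and $\E[K]^t=\E[P(t)]>0$.
\end{IEEEproof}

Since $V(t)\le V(0)$, all moments of the error also tend to zero under {\bf(B)}. This covers Corollary~1 of \cite{ICH}.

\subsubsection{Result on the convergence speed}
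We now deduce the main theorem.

\begin{theo}\label{th:speed}
Assume {\bf(A1)}, {\bf(A2)} and {\bf(B)}, and fix any $x(0)$.
\begin{itemize}
\item[(i)] The maximal error $V(t)$ is non-increasing, and $\kappa>0$. If $\kappa=\infty$, then almost surely $\SE(t)=0$ for all $t\ge N^2$.
\item[(ii)] If $\kappa<\infty$, then for every $\beta>d$,
\[
\SE(\tau_n)=\oas\!\left(\tau_n^\beta\e^{-\kappa\tau_n}\right).
\]
In particular, \eqref{eq:printed} holds when $d\le N-1$.
\item[(iii)] If $\kappa<\infty$, there is a constant $c$, depending only on the law of $K$, such that $\SE(t)=\oas(t^c\e^{-\kappa t})$ as $t\to\infty$ through all integers.
\end{itemize}
\end{theo}

\begin{IEEEproof}
From $P(t-1)J=J$ we get $Q(t-1)J=0$, so $Q(t)=Q(t-1)(I-J)K(t)$. Taking Kronecker squares and using independence,
\begin{equation}\label{eq:R}
\E[Q(t)\otimes Q(t)]=R^t,\qquad t\ge1.
\end{equation}
In particular, $\E\|Q(t)\|^2$ is a sum of $N^2$ entries of $R^t$.

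(i) Monotonicity is in \eqref{eq:three}. Row $i$ of $Q(t)$ is the vector $u(t)$ obtained when $x(0)$ is the $i$th canonical vector. Its entries are at most $NV(t)$ in absolute value, so they are uniformly bounded and, by Theorem~\ref{th:conv}, tend to zero almost surely. Dominated convergence in \eqref{eq:R} gives $R^t\to0$, hence $\kappa>0$. If $\rho=0$, then $\E\|Q(t)\|^2=0$ for $t\ge N^2$, and the error vanishes.

(ii) We have $\E\|Q(t)\|^2=O(t^{d-1}\e^{-\kappa t})$, so the series $\sum_{t\ge1}t^{-\beta}\e^{\kappa t}\|Q(t)\|^2$ has finite expectation. Its terms therefore tend to zero almost surely. The claim follows because the weight bound in \eqref{eq:three} gives
\begin{equation}\label{eq:sample}
\SE(\tau_n)\le\frac{\|u(\tau_n)\|^2}{(N\delta)^2}\le\frac{\|x(0)\|^2}{(N\delta)^2}\,\|Q(\tau_n)\|^2.
\end{equation}

(iii) By \eqref{eq:gap} and the Borel--Cantelli lemma, there is a constant $b$, depending only on $L$ and $p$, such that almost surely $\Delta_{n+1}\le b\log n$ for all large $n$. For large $t$, choose $n$ with $\tau_n\le t<\tau_{n+1}$. Since $n\le t$, we have $\tau_n\ge t-b\log t$. Monotonicity of $V$ and (ii) now give
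\[
\SE(t)\le NV(\tau_n)^2\le N\,\SE(\tau_n)=\oas\!\left(t^{\beta+\kappa b}\e^{-\kappa t}\right).
\]
Take $\beta=d+1$ and $c=\beta+\kappa b$.
\end{IEEEproof}

\section{Corrections to the original statement}\label{sec:sharp}

Subsection~\ref{sec:ex} shows that both departures from the wording of \cite[Theorem~2]{ICH} are forced. Subsection~\ref{sec:opt} gives the optimal replacement for the exponent $N$.

\subsection{Two counterexamples}\label{sec:ex}

\begin{example}[The squared error can increase]
Run the BWGossip algorithm of \cite{ICH} on the path $1-2-3$: a uniformly chosen sensor shares its sum and its weight equally among itself and its neighbors. Assumptions {\bf(A1)}, {\bf(A2)} and {\bf(B)} hold. Let $x(0)=(1,0,-1)$. If sensor~1 is chosen first, then
\[
s(1)=(\tfrac12,\tfrac12,-1),\qquad w(1)=(\tfrac12,\tfrac32,1),\qquad x(1)=(1,\tfrac13,-1).
\]
Thus $\SE(1)=19/9>2=\SE(0)$.
\end{example}

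\begin{example}[The exponent $N$ can be too small]\label{ex:jordan}
Let $v_1,\dots,v_{N-1}$ be an orthonormal basis of the vectors with zero sum. Let every update be equal to
\[
K=\frac{I+J}{2}+\frac{S}{4N},\qquad\text{where }S=\sum_{k=1}^{N-2}v_k\T v_{k+1}.
\]
The operator norm of $S$ is at most $1$, so $|S_{ij}|\le1$ and $K>0$. Also $K\one=\one$ and $\one\T K=\one\T$. Hence the three assumptions hold and all weights stay equal to $1$. On vectors with zero sum, $K$ acts as $I/2$ plus the nilpotent map $S/(4N)$. The eigenvalues of $(I-J)K$ are therefore $0$ and $1/2$, and $\e^{-\kappa}=1/4$. For $x(0)=v_1$ we have $x_{ave}=0$ and
\[
x(t)=2^{-t}\sum_{k=0}^{N-2}\binom tk(2N)^{-k}v_{k+1},\qquad\text{so}\qquad
\SE(t)\sim C_N\,t^{2N-4}\e^{-\kappa t}
\]
with $C_N>0$. If $N\ge4$, then $2N-4\ge N$, and \eqref{eq:printed} fails along every sequence of times tending to infinity.
\end{example}

The faulty step in \cite{ICH} is the assertion, just before Lemma~3 there, that the Jordan blocks of $R$ have size at most $N-1$. In Example~\ref{ex:jordan}, Theorem~\ref{th:speed}(ii) forces $d\ge2N-4$.

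\subsection{The optimal exponent}\label{sec:opt}

Example~\ref{ex:jordan} is the worst case.

\begin{theo}\label{th:sharp}
Assume {\bf(A1)}, {\bf(A2)}, {\bf(B)} and $\kappa<\infty$. For every $x(0)$, almost surely,
\[
\SE(\tau_n)=O\!\left(\tau_n^{2N-4}\e^{-\kappa\tau_n}\right),
\]
with a random implied constant. For each $N\ge2$, no smaller exponent is valid for all such algorithms. In particular, \eqref{eq:printed} holds for all such algorithms if and only if $N\le3$.
\end{theo}

The upper bound is proved in the Appendix. The other assertions follow from it and Example~\ref{ex:jordan}.

\section{Comparison with existing works}\label{sec:comp}

\subsection{Comparison with the work of Iutzeler, Ciblat and Hachem}

We keep from \cite{ICH} the times $\tau_n$, the identity \eqref{eq:R}, the splitting \eqref{eq:sample}, and the idea of summing second moments. The use of Kronecker squares for gossip goes back to \cite{Boyd}.

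To reach $\kappa>0$, the proof in \cite{ICH} shows that $\E[K\otimes K]$ is primitive, sets up a second recursion for $Q(t)\otimes Q(t)$, and removes the Perron eigenvalue by a rank-one correction (Lemmas~1, 4 and~5 there). Here these steps are replaced by one application of dominated convergence. The weight bound and the monotonicity have separate proofs in \cite{ICH} (Lemma~2, Proposition~1 and Lemma~6 there). Here they are two cases of Lemma~\ref{lem:key}, which also gives the convergence.

\subsection{Comparison with Gerencs\'er's work}

Theorem~1 of \cite{G} states that $\limsup_t t^{-1}\log\SE(t)\le-\kappa<0$ almost surely. It allows infinitely many update matrices and zero diagonal entries, and it requires the logarithm of the smallest positive entry of $K$ to be integrable. Its proof has three parts: a second-moment estimate, a Perron--Frobenius argument for $\kappa>0$, and the subexponential growth of $1/\min_jw_j(t)$, which rests on \cite[Lemma~44]{GG}.

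We share only the first part. The third is unnecessary because the maximal error cannot grow between $\tau_n$ and $\tau_{n+1}$, however small the weights become. This saving does not come from our narrower assumptions: the same proof gives the theorem of \cite{G}, and without the integrability condition.

\begin{cor}
Let the $K(t)$ be i.i.d.\ row-stochastic matrices with no zero column, and suppose that $\Prob[P(L)>0]>0$ for some $L$. Choose $\delta>0$ such that, with some probability $p>0$, all entries of $P(L)$ are at least $\delta$, and define the $\tau_n$ with this $\delta$. Then conclusions (i)--(iii) of Theorem~\ref{th:speed} hold.
\end{cor}

\begin{IEEEproof}
In Section~\ref{sec:math}, the finiteness in {\bf(A1)} and Assumptions {\bf(A2)} and {\bf(B)} were used only to produce $L$ and $\delta$ and to keep the weights positive. Here $L$ and $\delta$ are given, and the weights stay positive because no column is zero.
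\end{IEEEproof}

The papers \cite{GG,GK} treat further questions that we do not address, namely the exact rate and dependent updates.

\subsection{Comparison with contraction arguments}

The ingredients of our proof are classical. Subtracting a common lower bound from a stochastic matrix is Doeblin's device, and the contraction of ratios by positive matrices goes back to Birkhoff and Hopf; see \cite{Seneta}. Monotonicity of the error is used in \cite{Benezit,ICH}. Gerencs\'er and Hendrickx \cite[Theorem~3]{GH} prove exponential convergence of pairwise push-sum by contracting the range of the estimates on favorable blocks. That is the closest precedent for our proof of Theorem~\ref{th:conv}, but it does not give the rate $\kappa$. Passing from almost sure convergence to moments and spectral conditions is familiar for linear consensus \cite{Song}. What we add is the observation that the single inequality of Lemma~\ref{lem:key}, used first, leaves only the identity \eqref{eq:R} and one summable series to be supplied for the rate $\kappa$.

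\section{Conclusion}\label{sec:concl}

Under {\bf(A1)}, {\bf(A2)} and {\bf(B)}, the convergence of Sum-Weight-like algorithms and the computable bound $\kappa$ on their speed follow from one contraction inequality and one second-moment identity. The rate holds at all times. The monotonicity claim of \cite{ICH} is true for the maximal error, and for finite $\kappa$ the best general polynomial factor along the times $\tau_n$ has degree $2N-4$.

\appendix[Proof of the upper bound in Theorem~\ref{th:sharp}]

We put the updates in block triangular form, with diagonal blocks that are non-expanding in mean square after division by $\sqrt\rho$. This reduction is a standard idea in the theory of joint spectral radii and their $L_p$ versions \cite{Protasov,PJ}; we prove what we need. Two classical theorems are used.
\begin{itemize}
\item \emph{Ville's inequality.} A non-negative supermartingale $(X_t)$ satisfies $\Prob[\sup_tX_t>\lambda]\le\E[X_0]/\lambda$ for $\lambda>0$.
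\item \emph{Birkhoff's ergodic theorem.} For a stationary sequence $(Z_\ell)$ of integrable variables, $t^{-1}\sum_{\ell=1}^tZ_\ell$ has a finite limit almost surely.
\end{itemize}
By \eqref{eq:sample}, it suffices to show that $\rho^{-t/2}\|u(t)\|=O(t^{N-2})$ almost surely.

\emph{Step 1: triangular form.} Call a subspace invariant if right multiplication by each $K_i$ maps it into itself. The space $W_0$ of vectors with zero sum is invariant and has dimension $N-1$. For $z>\rho$, define on $W_0$ the positive definite quadratic form
\[
g_z(y)=\sum_{t\ge0}z^{-t}\,\E\|yP(t)\|^2.
\]
The series converges by \eqref{eq:R}, because $yP(t)=yQ(t)$. Shifting the index gives
\[
\E[g_z(yK)]=z\big(g_z(y)-\|y\|^2\big)\le z\,g_z(y).
\]
Let $W\subseteq W_0$ be a nonzero invariant subspace. Restrict $g_z$ to $W$, scale it to have trace one, and take a limit point as $z\downarrow\rho$. This is a nonzero positive semidefinite form $f$ on $W$ with
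\begin{equation}\label{eq:form}
\E[f(yK)]\le\rho f(y),\qquad y\in W.
\end{equation}
Its kernel $\{f=0\}$ is a proper subspace of $W$. The kernel is invariant by \eqref{eq:form}, since each $K_i$ has positive probability.

Iterating, we obtain invariant subspaces $W_0\supsetneq W_1\supsetneq\dots\supsetneq W_r=\{0\}$ with $r\le N-1$, and forms $f_k$ on $W_{k-1}$ that have kernel $W_k$ and satisfy \eqref{eq:form}. For each $k$, choose an $f_k$-orthonormal basis of a complement of $W_k$ in $W_{k-1}$. Write $y=(y_1,\dots,y_r)$ in the resulting basis of $W_0$, so that $f_k(y)=\|y_k\|^2$ for $y\in W_{k-1}$. In this basis the map $y\mapsto\rho^{-1/2}yK(t)$ has a block upper triangular matrix $A(t)$. These matrices are i.i.d.\ and take finitely many values, and \eqref{eq:form} gives
\begin{equation}\label{eq:block}
\E\|vA_{kk}(t)\|^2\le\|v\|^2\qquad\text{for all }k\text{ and }v.
\end{equation}

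\emph{Step 2: the diagonal blocks.} Put $G_k(\ell,t)=A_{kk}(\ell+1)\cdots A_{kk}(t)$, with $G_k(\ell,\ell)=I$, and
\[
Z_\ell=\sup_{t\ge\ell}\Big(\sum_{k=1}^r\|G_k(\ell,t)\|^2\Big)^{1/2}.
\]
Applying \eqref{eq:block} to each row shows that $\sum_k\|G_k(0,t)\|^2$ is a non-negative supermartingale, with initial value $N-1$. Hence $\Prob[Z_0>\lambda]\le(N-1)/\lambda^2$, and $\E[Z_0]<\infty$. The sequence $(Z_\ell)$ is stationary, so $\sum_{\ell=1}^tZ_\ell=O(t)$ almost surely.

\emph{Step 3: induction on the blocks.} Let $y(t)$ be the coordinate vector of $\rho^{-t/2}u(t)$. Unrolling $y(t)=y(t-1)A(t)$ gives
\[
y_k(t)=y_k(0)G_k(0,t)+\sum_{\ell=1}^t\sum_{j<k}y_j(\ell-1)A_{jk}(\ell)G_k(\ell,t).
\]
The blocks $A_{jk}(\ell)$ are bounded in norm by a constant $C$, so
\[
\|y_k(t)\|\le\|y_k(0)\|Z_0+C\Big(\max_{\ell<t}\sum_{j<k}\|y_j(\ell)\|\Big)\sum_{\ell=1}^tZ_\ell.
\]
Thus $\|y_1(t)\|=O(1)$, and by induction $\|y_k(t)\|=O(t^{k-1})$ almost surely. Since $r\le N-1$, we conclude that $\rho^{-t/2}\|u(t)\|=O(t^{N-2})$.\hfill$\blacksquare$

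\end{document}
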